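\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xn}{\tilde{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\db}{\boldsymbol{\delta}}
\newcommand{\score}{\boldsymbol{\Psi}}
\newcommand{\nscore}{\tilde{\boldsymbol{\Psi}}}
\newcommand{\pn}{\tilde{p}}
\newcommand{\CP}{C_{\Psi}}
\newcommand{\var}{\operatorname{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the one-step theorem\\ for the noise-corrected Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
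\maketitle

\begin{abstract}
The noise-corrected Langevin algorithm samples from a pdf using only the score function of a noisy version of the data. Its main guarantee, due to Hyv\"arinen, says that one step taken from the target distribution has nearly the same characteristic function as one Langevin step with the true score. Here, we prove this in a few lines: when the two steps share their noise, the first is a conditional expectation of the second. The resulting bound is non-asymptotic, and it dispenses with one of the two assumptions and two of the three error terms. One correction is made. The published error constant is defined by $L^2$ norms, whereas the published argument, like ours, needs $L^1$ norms. We show by a counterexample that the $L^2$ statement is false as printed. We also prove that it does hold in mean square over the frequency, and at every frequency if the Jacobian of the score has a finite second moment.
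\end{abstract}

\section{Introduction}

Langevin sampling is driven by the score function of the target distribution. Denoising score matching \citep{vincent2011}, the usual way of learning a score, returns instead the score of the data with Gaussian noise added. \citet{hyvarinen2025} introduced a noise-corrected Langevin algorithm to compensate for this mismatch. His main result, Theorem~2 of that paper, compares one step of the algorithm with one step of the ``Oracle Langevin'' iteration, which has access to the true score.

The published proof works in the Fourier domain. It expands the characteristic function to second order in the step size, evaluates the linear term by integration by parts, splits the quadratic term into four integrals, and sums a series for the remainder. The noise level is then seen to cancel from the leading terms.

Here, we replace this computation by a \textit{coupling}. The two steps can be constructed so that their difference has conditional mean zero, and then the inequality $|e^{is}-1-is|\leq s^2/2$ is all the Fourier analysis that is needed. Neither characteristic function has to be evaluated. The complete proof is Appendix~\ref{main.app}, and it uses no lemma from elsewhere.

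Our statement has $L^1$ norms in the error constant where the published one has $L^2$ norms. We do not prove the printed version word for word, because it is false. The remaining appendices, none of which is used in the main proof, establish this and show in what senses the printed version survives.

\section{Background}

We first recall the two iterations and the published theorem.

\subsection{Score functions and the two iterations}

Let $p$ be a positive, differentiable pdf on $\R^k$, with score function $\score=\nabla\log p$. Let $\phi$ be the pdf of $\mathcal{N}(\mathbf{0},\sigma^2\id)$. The noisy data has pdf $\pn=p*\phi$ and score function $\nscore=\nabla\log\pn$. Throughout, the step size $\mu$ satisfies $0<\sigma^2\leq 2\mu$.

Take independent $\x\sim p$ and $\n,\nub\sim\mathcal{N}(\mathbf{0},\id)$. One step of the noise-corrected algorithm from $\x$ gives
\begin{equation}\label{corrected}
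\x_+=\xn+\mu\nscore(\xn)+\sqrt{2\mu-\sigma^2}\,\nub,\qquad \xn=\x+\sigma\n .
\end{equation}
The case $\mu=\sigma^2/2$ is called half-denoising. One step of Oracle Langevin gives
\begin{equation}\label{oracle}
\x_{\mathrm{o}}=\x+\mu\score(\x)+\sqrt{2\mu}\,\nub',
\end{equation}
where $\nub'\sim\mathcal{N}(\mathbf{0},\id)$ is independent of $\x$. The quantity to be bounded is the difference of the characteristic functions,
\begin{equation}
\Delta(\xib)=\E\, e^{i\xib^T\x_{\mathrm{o}}}-\E\, e^{i\xib^T\x_+}.
\end{equation}

\subsection{The published theorem}

\citet[Theorem~2]{hyvarinen2025} makes two assumptions:
\begin{enumerate}
\item\label{bounded} $\CP=\sup_{\y}\|\score(\y)\|$ is finite.
\item\label{smooth} $p$ is twice differentiable, and $p$, $\nabla p$ and $\nabla^2p$ belong to $L^2(\R^k)$.
\end{enumerate}
For $q\in\{1,2\}$, write $\|\cdot\|_q$ for the norm of $L^q(\R^k)$, and put
\begin{align}
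C_{\epsilon,q}&=\max\big(\CP^2\|\pn-p\|_q,\ \CP\|\pn(\score-\nscore)\|_q\big),\\
B_q(\xib)&=\max\big(\mu^3\CP^3\|\xib\|^3,\ \mu^3\|\xib\|^2,\ \mu^2C_{\epsilon,q}\|\xib\|^2\big).
\end{align}
The conclusion is that for each fixed $\xib$,
\begin{equation}\label{claim}
\Delta(\xib)=O(B_q(\xib)),
\end{equation}
and it is printed with $q=2$. The limit is $\mu\to0$, which forces $\sigma\to0$, and we allow the implied constant to depend on $p$ and $\xib$.\footnote{If it could depend on $\sigma$ as well, the choice of $q$ would be immaterial, and Theorem~\ref{main} below would give both versions.}

The norms enter in Appendix~C of that paper, where integrals such as $\int e^{i\xib^T\z}\|\score(\z)\|^2(\pn-p)(\z)\,d\z$ are taken to be of order $C_{\epsilon,2}$. The triangle inequality bounds this integral by $C_{\epsilon,1}$, but an $L^2$ norm on $\R^k$ does not control a Fourier transform at a point. Thus, the statement that the published argument supports is (\ref{claim}) with $q=1$.

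\section{Coupling with Oracle Langevin}

\subsection{Proposed coupling}

Since $\Delta$ depends only on the two distributions, we are free to build the Oracle noise out of the noises in (\ref{corrected}). We choose
\begin{equation}\label{coupling}
\sqrt{2\mu}\,\nub'=\sigma\n+\sqrt{2\mu-\sigma^2}\,\nub .
\end{equation}
This $\nub'$ is standard Gaussian and independent of $\x$, as required. Subtracting (\ref{corrected}) from (\ref{oracle}) leaves
\begin{equation}\label{difference}
\x_{\mathrm{o}}=\x_++\mu\db,\qquad \db=\score(\x)-\nscore(\xn).
\end{equation}

\subsection{Theoretical analysis}

\subsubsection{Informal argument}

It is classical that the noisy-data score is the posterior mean of the true score \citep{stam1959,blachman1965}. So $\db$ is a regression residual, and (\ref{difference}) says that the Oracle step is the noise-corrected step plus a perturbation with conditional mean zero. Such a perturbation has no first-order effect on the expectation of a smooth function. Only its variance matters, and this is $\mu^2$ times the Fisher information lost by adding noise to the data.

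\subsubsection{Rigorous analysis}

The argument above becomes the following Theorem, whose proof is in Appendix~\ref{main.app}.

\begin{theorem}\label{main}
Under Assumption~\ref{bounded} alone, for all $0<\sigma^2\leq2\mu$ and all $\xib\in\R^k$,
\begin{equation}\label{bound}
|\Delta(\xib)|\ \leq\ \tfrac12\mu^2\,\E(\xib^T\db)^2\ \leq\ \tfrac32\,\mu^2C_{\epsilon,1}\|\xib\|^2 .
\end{equation}
In particular, (\ref{claim}) holds with $q=1$ and implied constant $3/2$.
\end{theorem}

Assumption~\ref{smooth} and both $\mu^3$ terms have disappeared, and the step size need not be small. Moreover, whenever the published bound is true with a constant uniform in $\xib$, for either choice of norm, the first bound in (\ref{bound}) is at least as good:

\begin{corollary}\label{optimal}
Fix $p,\mu,\sigma$ as in Theorem~\ref{main}, and $q\in\{1,2\}$. If $|\Delta(\xib)|\leq KB_q(\xib)$ for all $\xib$ near the origin, then $\frac12\mu^2\E(\xib^T\db)^2\leq KB_q(\xib)$ for all $\xib\in\R^k$.
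\end{corollary}

\citet{hyvarinen2025} also conjectured that the error is of order $\mu^3$ under regularity conditions that he left open. The Theorem supplies such a condition. Below, $\|\cdot\|_F$ is the Frobenius norm and $n_1$ is the first entry of $\n$.

\begin{corollary}\label{cubic}
Suppose that Assumption~\ref{bounded} holds, $\score$ is differentiable, and $H=\E\|\nabla\score(\x)\|_F^2$ is finite. Then
\begin{equation}
|\Delta(\xib)|\leq\kappa H\mu^3\|\xib\|^2,\qquad\text{where }\kappa=\E\{n_1^2\,e^{\sigma\CP\|\n\|}\}\to1\text{ as }\sigma\to0 .
\end{equation}
In particular, (\ref{claim}) holds as printed, with $q=2$.
\end{corollary}

This covers every bounded score with a bounded Jacobian. Since $\nabla^2\sqrt p=\sqrt p\,(\frac12\nabla\score+\frac14\score\score^T)$, the condition on $H$ amounts to imposing Assumption~\ref{smooth} on $\sqrt p$ in place of $p$. Both Corollaries are proven in Appendix~\ref{cor.app}.

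\subsection{The case of $L^2$ norms}

It remains to say what happens with exactly the printed assumptions and the printed constant. The bound is then true on average over $\xib$, but it can fail at a given $\xib$. The proof is in Appendix~\ref{L2.app}.

\begin{theorem}\label{L2}
(a) Under Assumptions~\ref{bounded} and~\ref{smooth}, the integral $\int_{\|\xib\|\leq R}|\Delta(\xib)/B_2(\xib)|^2\,d\xib$ is bounded by a constant depending only on $k$, $R$ and $\CP$.

(b) The pdf on $\R$ given by
\begin{equation}\label{example}
p(x)\propto\frac{1}{1+x^2}\exp\Big(\int_0^x\sin(s)\cos(s^2/2)\,ds\Big)
\end{equation}
satisfies Assumptions~\ref{bounded} and~\ref{smooth}. For half-denoising with $\mu=\sigma^2/2\to0$, the ratio $\Delta(2)/\mu^{5/2}$ has a positive limit, while $B_2(2)=o(\mu^{5/2})$. Hence (\ref{claim}) with $q=2$ fails at $\xi=2$.
\end{theorem}

The example also shows that the two original assumptions do not suffice for the $\mu^3$ rate.

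\section{Related methods and future directions}

The only earlier proof of the comparison with Oracle Langevin that we know of is that of \citet{hyvarinen2025}. The closest later work is by \citet[Section~3.2]{beyler2025}. They show that after half-denoising, the characteristic function is within $\sigma^4(\|\xib\|^2\,\E\|\score(\x)\|^2+\|\xib\|^4)/8$ of that of the target. \citet{liang2025} obtains $O(\sigma^4)$ accuracy for smooth test functions and more general noise. These bounds measure the distance to the target and are of order $\mu^2$. They do not give (\ref{claim}), whose content is that the $\mu^2$ terms of the two algorithms nearly agree.

The ingredients of our proof are known. The posterior-mean formula for the score goes back to \citet{stam1959} and \citet{blachman1965}. It is the ``target score identity'' of \citet{debortoli2024}, who give the same standard derivation as we do. It also occurs in Lemma~2 of \citet{hyvarinen2025}, where it serves only to bound $\nscore$. The accompanying Pythagorean identity is a standard tool for Fisher information, see e.g.\ \citet{johnson2004}. Cancelling a linear Taylor term against a centred perturbation is familiar from the method of \citet{lindeberg1922}. Finally, the semi-heuristic argument in \citet{hyvarinen2025}, whose starting point is credited there to Atsushi Nitanda, also merges two Gaussian noises. It merges $\nub$ with the $\n$ of the \textit{next} step, which gives a Langevin iteration for $\pn$. Our contribution is to merge $\nub$ with the $\n$ of the \textit{same} step, and to notice that the score identity then does the whole comparison.

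Like the original theorem, ours concerns one step from $p$. From another initial distribution, $\db$ need not be conditionally centred, so a comparison over many steps would have to control its conditional mean. We have not attempted this.

\section{Conclusion}

Started from the target distribution, a noise-corrected Langevin step is an Oracle Langevin step in which the true score has been replaced by its conditional expectation. This explains why the correction works, and it reduces the one-step theorem to an elementary inequality and a variance computation. The error constant should be defined by $L^1$ norms. With that correction, the theorem holds with fewer assumptions and an explicit bound for every admissible step size.

\appendix

\section{Main proof of Theorem~\ref{main}}\label{main.app}

\paragraph{The residual is centred}
Assumption~\ref{bounded} gives $\|\nabla p\|\leq\CP\,p$ and
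\begin{equation}\label{lip}
p(\y+\vb)\leq p(\y)\,e^{\CP\|\vb\|},
\end{equation}
so we may differentiate $\pn(\y)=\int p(\y-\vb)\phi(\vb)\,d\vb$ under the integral sign. Using $\nabla p=p\score$ and dividing by $\pn(\y)$, we get
\begin{equation}\label{identity}
\nscore(\y)=\int\score(\z)\,\frac{p(\z)\phi(\y-\z)}{\pn(\y)}\,d\z=\E\{\score(\x)\mid\xn=\y\}.
\end{equation}
Hence $\|\nscore\|\leq\CP$. As $\nub$ is independent of $(\x,\xn)$, we also have $\E\{\db\mid\xn,\nub\}=\mathbf{0}$.

\paragraph{First inequality}
Since $\x_+$ is a function of $(\xn,\nub)$, it follows that $\E\{e^{i\xib^T\x_+}\db\}=\mathbf{0}$. By (\ref{difference}), therefore,
\begin{equation}\label{key}
\Delta(\xib)=\E\big\{e^{i\xib^T\x_+}\big(e^{i\mu\xib^T\db}-1-i\mu\xib^T\db\big)\big\},
\end{equation}
and $|e^{is}-1-is|\leq s^2/2$ gives $|\Delta(\xib)|\leq\frac12\mu^2\E(\xib^T\db)^2$.

\paragraph{Second inequality}
We have $(\xib^T\db)^2\leq\|\xib\|^2\|\db\|^2$. Since $\E\{\db^T\nscore(\xn)\}=0$,
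\begin{align*}
\E\|\db\|^2=\int p\|\score\|^2-\int\pn\|\nscore\|^2
&=\int(p-\pn)\|\score\|^2+\int\pn\,(\score-\nscore)^T(\score+\nscore)\\
&\leq\CP^2\|\pn-p\|_1+2\CP\|\pn(\score-\nscore)\|_1\leq3C_{\epsilon,1}.\qquad\square
\end{align*}

\section{Proofs of Corollaries~\ref{optimal} and~\ref{cubic}}\label{cor.app}

\paragraph{Corollary~\ref{optimal}}
By (\ref{key}) and bounded convergence, $\Delta(t\xib)/t^2\to-\frac12\mu^2\E(\xib^T\db)^2$ as $t\downarrow0$. For small $t$, the hypothesis gives $|\Delta(t\xib)|\leq KB_q(t\xib)\leq Kt^2B_q(\xib)$. Divide by $t^2$ and pass to the limit. $\square$

\paragraph{Corollary~\ref{cubic}}
By (\ref{identity}), $\nscore(\xn)$ is the best mean-square predictor of $\score(\x)$ from $\xn$, so it does at least as well as $\score(\xn)$. Thus
\[
\E\|\db\|^2\leq\E\|\score(\x+\sigma\n)-\score(\x)\|^2\leq\sigma^2\int_0^1\E\|\nabla\score(\x+s\sigma\n)\,\n\|^2\,ds .
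\]
The second step uses Cauchy--Schwarz and the fundamental theorem of calculus, which holds for an everywhere differentiable function with integrable derivative \citep[Theorem~7.21]{rudin1987}. On a segment where the derivative is not integrable, the inequality is trivial.

For fixed $\n$, substitute $\y=\x+s\sigma\n$ and use (\ref{lip}). The expectation over $\x$ is then at most
\[
e^{\sigma\CP\|\n\|}\int\|\nabla\score(\y)\,\n\|^2p(\y)\,d\y .
\]
By symmetry, $\E\{\n\n^Te^{\sigma\CP\|\n\|}\}=\kappa\id$. Averaging over $\n$ therefore gives $\E\|\db\|^2\leq\sigma^2\kappa H\leq2\mu\kappa H$, and the first inequality in (\ref{bound}) finishes the proof. $\square$

\section{Proof of Theorem~\ref{L2}}\label{L2.app}

Here we do need a second-order expansion, as in \citet{hyvarinen2025}. Put $S=\xib^T\score(\x)$, $T=\xib^T\nscore(\xn)$ and $\gamma=\exp(-(2\mu-\sigma^2)\|\xib\|^2/2)\leq1$. Under the coupling (\ref{coupling}), averaging over $\nub$ gives $\Delta(\xib)=\gamma\,\E\{e^{i\xib^T\xn}(e^{i\mu S}-e^{i\mu T})\}$. We apply $|e^{is}-1-is+s^2/2|\leq|s|^3/6$ to both exponentials. The linear terms cancel by (\ref{identity}), so
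\begin{equation}\label{second}
\big|\Delta(\xib)+\tfrac12\gamma\mu^2Q\big|\leq\tfrac13\mu^3\CP^3\|\xib\|^3,\qquad Q=\E\{e^{i\xib^T\xn}(S^2-T^2)\}.
\end{equation}
We write $\hat f(\xib)=\int e^{i\xib^T\z}f(\z)\,d\z$.

\subsection{The mean-square bound}

Note that $0<C_{\epsilon,2}<\infty$, because $\pn\neq p$ and $p\in L^2$. Define the matrix-valued function
\[
\G=p\score\score^T-\pn\nscore\nscore^T=(p-\pn)\score\score^T+\pn(\score-\nscore)\score^T+\pn\nscore(\score-\nscore)^T .
\]
The $L^2$ norm of $\|\G\|_F$ is at most $3C_{\epsilon,2}$. By Plancherel's theorem, $h=\|\hat\G\|_F/C_{\epsilon,2}$ satisfies $\|h\|_2\leq3(2\pi)^{k/2}$.

Next, $\E\{e^{i\xib^T\xn}S^2\}=e^{-\sigma^2\|\xib\|^2/2}\,\E\{e^{i\xib^T\x}S^2\}$, and $1-e^{-\sigma^2\|\xib\|^2/2}\leq\mu\|\xib\|^2$. Hence $|Q-\xib^T\hat\G(\xib)\xib|\leq\mu\CP^2\|\xib\|^4$. Together with (\ref{second}), this gives for $\xib\neq\mathbf{0}$
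\[
|\Delta(\xib)|/B_2(\xib)\leq\tfrac13+\tfrac12\CP^2\|\xib\|^2+\tfrac12h(\xib),
\]
which proves (a). $\square$

\subsection{The counterexample}

The idea is that noise of size $\sigma$ wipes out the oscillation of the score in the region $|x|\gtrsim1/\sigma$. There, $p$ has $L^1$ norm of order $\sigma$, but $L^2$ norm only of order $\sigma^{3/2}$. The factor $\sin(s)$ in (\ref{example}) makes the loss visible at $\xi=2$. Below, $\mu=\sigma^2/2$ and $\sigma\leq1$, and $K$ denotes absolute constants.

\paragraph{The assumptions hold}
The integrand in (\ref{example}) is odd and equals $\frac12[\sin(s^2/2+s)-\sin(s^2/2-s)]$. By the convergence of Fresnel integrals, $(1+x^2)p(x)$ is bounded and tends to some $c>0$ as $|x|\to\infty$. The score is
\[
\Psi(x)=-\frac{2x}{1+x^2}+\sin(x)\cos(x^2/2),
\]
so $|\Psi|\leq2$ and $|\Psi'(x)|\leq3+|x|$. Thus $p$, $p'=p\Psi$ and $p''=p(\Psi^2+\Psi')$ are all $O(1/(1+|x|))$, and they belong to $L^2$.

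\paragraph{The printed bound is $o(\mu^2\sigma)$}
For $f=p$ and for $f=p'$, both $f$ and $f'$ are in $L^2$. By Plancherel's theorem and dominated convergence,
\[
\sigma^{-2}\|f*\phi-f\|_2^2=\frac1{2\pi}\int\Big(\frac{1-e^{-\sigma^2\omega^2/2}}{\sigma\omega}\Big)^2|\omega\hat f(\omega)|^2\,d\omega\to0 .
\]
Since $\pn(\Psi-\tilde\Psi)=(\pn-p)\Psi+(p'-p'*\phi)$, we get $C_{\epsilon,2}=o(\sigma)$. Hence $B_2(2)=o(\mu^2\sigma)$.

\paragraph{The error has exact order $\mu^2\sigma$}
By (\ref{identity}) and (\ref{second}), where now $\gamma=1$,
\begin{equation}\label{reduction}
\Delta(2)=-2\mu^2\int e^{2iy}w(y)\,dy+O(\mu^3).
\end{equation}
Here, with $n\sim\mathcal{N}(0,1)$,
\begin{equation}\label{wdef}
w(y)=\pn(y)\var\{\Psi(x)\mid\tilde x=y\}=\min_{|a|\leq2}\E\big\{p(y+\sigma n)\,(\Psi(y+\sigma n)-a)^2\big\}.
\end{equation}
By (\ref{lip}), $p(y+\sigma n)\leq Ke^{2|n|}/(1+y^2)$. Taking $a=0$ gives $w(y)\leq K/y^2$. Taking $a=\Psi(y)$ gives $w(y)\leq K\sigma^2$, because $|\Psi(y+\sigma n)-\Psi(y)|\leq\sigma|n|(3+|y|+|n|)$. So the rescaled function $W_\sigma(u)=\sigma^{-2}w(u/\sigma)$ satisfies
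\begin{equation}\label{domination}
0\leq W_\sigma(u)\leq K\min(1,u^{-2}).
\end{equation}

Fix $u\neq0$, put $y=u/\sigma$, and let $\sigma\to0$. For each value of $n$,
\[
\sigma^{-2}p(y+\sigma n)\to c/u^2,\qquad\Psi(y+\sigma n)-\sin(y)\cos(y^2/2+un)\to0 .
\]
The first quantity is at most $Ku^{-2}e^{2|n|}$, and the second is bounded. Dominated convergence therefore applies in (\ref{wdef}), uniformly in $|a|\leq2$, and gives
\[
W_\sigma(u)=cu^{-2}\sin^2(y)\var\{\cos(y^2/2+un)\}+o(1).
\]
From $\E\cos(\theta+un)=e^{-u^2/2}\cos\theta$ we find $\var\{\cos(\theta+un)\}=\frac12(1-e^{-u^2})(1-e^{-u^2}\cos2\theta)$. Put $g(u)=c(1-e^{-u^2})/(2u^2)$, which has integral $c\sqrt\pi$. By (\ref{domination}) and dominated convergence in $u$, still writing $y=u/\sigma$ in the integrals over $u$,
\begin{equation}\label{oscillatory}
\frac1\sigma\int e^{2iy}w(y)\,dy=\int e^{2iy}W_\sigma(u)\,du=\int g(u)\,e^{2iy}\sin^2(y)\,\big(1-e^{-u^2}\cos(y^2)\big)\,du+o(1).
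\end{equation}

Now $e^{2iy}\sin^2(y)=-\frac14+\frac12e^{2iy}-\frac14e^{4iy}$. So the last integral is $-\frac14\int g$ plus finitely many terms of the form $\int f(u)e^{i(jy+ly^2)}\,du$, with a fixed $f\in L^1$ and integers $(j,l)\neq(0,0)$. Each such term tends to zero. Indeed, $e^{i(jy+ly^2)}$ has a bounded primitive in $y$, so the term is $O(\sigma)$ when $f$ is the indicator of an interval, and step functions are dense in $L^1$.

Thus (\ref{oscillatory}) tends to $-c\sqrt\pi/4$, and (\ref{reduction}) becomes
\[
\Delta(2)=\big(\tfrac12c\sqrt\pi+o(1)\big)\,\mu^2\sigma .
\]
Since $\sigma=\sqrt{2\mu}$, this proves (b). $\square$

\end{document}
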